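# A Comparison Principle for $L^1$- and $L^2$-Fitting with Order-Preserving Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare $L^1$- and $L^2$-fitting in discrete denoising problems whose regularization is convex and order preserving. This class contains Dirichlet energies and total variation on arbitrary graphs, as well as Lipschitz and monotonicity constraints. We prove that error bounds for $L^2$-fitting under bounded noise and bounded outliers carry over, image by image, to $L^1$-fitting under heavy-tailed noise and adversarial outliers of any size. In the maximum norm the transfer costs a factor 3 and needs only a bound on two quantiles of the noise. In $\ell^p$ it costs a constant and at most a logarithm, provided that errors are truncated at the noise scale and the noise is independent with a bounded density, bounded below near its median zero. For constraints on pixel differences and i.i.d. symmetric unimodal noise, the error of the $L^1$-fit is at most three times the error that slightly more outliers force on every method, plus a term governed by the outlier-free $L^2$-error. An example shows that convexity alone does not give the maximum-norm result.

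*AMS Subject Classifications:* 62G35, 62G08, 68U10.

*Keywords:* Denoising, $L^1$-fitting, maximum principle, heavy-tailed noise, outliers.

## 1. Introduction

Suppose that an image $z^*\in\mathbb R^n$ is observed in the form

$$z_i=z_i^*+\eta_i,\qquad i\notin O, \tag{1}$$

where $\eta$ is random noise and $O$ is a set of outliers, on which nothing is known about $z$. Given a convex regularization $R$, which includes its parameter, one can restore $z^*$ by $L^2$-fitting,

$$\min_v\; R(v)+\frac1{2\tau}\sum_i(v_i-z_i)^2, \tag{2}$$

or by $L^1$-fitting,

$$\min_u\; R(u)+\sum_i|u_i-z_i|. \tag{3}$$

The usual argument for (3) comes from the sample median. The median needs no moments of the noise, loses only a constant factor against the mean for Gaussian noise, withstands up to 50 percent outliers, and has minimax bias [11]. It is not evident which of these properties survive when $n$ unknowns are coupled through $R$.

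Kärkkäinen, Kunisch, and Majava [15] examined this question numerically for the Dirichlet energy. They measured mean square and maximum errors under pointwise, linewise, and ball-shaped outliers. They found $L^1$-fitting slightly worse than $L^2$-fitting on Gaussian data and better in the presence of outliers.

Several parts of the question have been treated theoretically. Nikolova [17] described how non-smooth fitting terms isolate outliers, and Hohage and Werner [10] obtained rates for noise that is small outside a small set. For smooth robust losses, Cox [6] and Oh, Nychka, and Lee [18] showed asymptotic mean square equivalence with a least squares fit of transformed data. García Trillos and Murray [8] used barriers and the maximum principle to obtain uniform bounds for graph Laplacian regularization, with a smooth loss and bounded noise. Madrid Padilla and Chatterjee [16] bounded a Huber-type error of quantile fits by Rademacher widths and applied this to total variation. For total variation, (3) also decouples into level sets [3]. Pointwise formulas are known on all graphs [4], with pointwise error bounds for (3) on a chain [9] and for (2) on the square grid [20]. To our knowledge, no general result bounds the error of (3) by the actual error of (2) in the maximum norm or under adversarial outliers.

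We prove such a result for every order-preserving $R$. Assume that the noise exceeds $a$, and falls below $-a$, with probability at most $(1-\mu)/2$ each, and put $\tau=a/\mu$. Suppose that (2) recovers $z^*$ to within $a$, with high probability, under centered two-valued noise of size at most $2\tau$ and outliers of height $2\tau$. Then (3) recovers $z^*$ to within $3a$ under the actual noise and outliers of any height (Theorem 3.1). A second inequality compares the error distributions when the $L^2$-fit is not uniformly accurate, as happens near edges (Theorem 3.2). It needs a density assumption. No constant depends on the image, the graph, or the regularization parameter.

The same argument gives spatial versions of the 50 percent rule and of the minimax bias of the median (Theorems 3.3 and 3.4). Both require the outlier-free $L^2$-fit to be uniformly accurate, and the second concerns constraints on differences. The ideas of transformed data and of barriers are taken from [6], [18] and [8]. The new step is to use the solution of (2), for thresholded noise, as the barrier for (3).

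Sect. 2 introduces the regularizations and the noise model. The comparison results are proved in Sect. 3. In Sect. 4 we apply them to the model of [15], to total variation, and to Lipschitz constraints, and we give a counterexample for general convex $R$.

## 2. Notations and Basic Formulations

### 2.1. The Two Fitting Problems

We write $N=\{1,\dots,n\}$, $|S|$ for the cardinality of $S\subset N$, and $1_S$ for its indicator vector. Inequalities between vectors, and scalar functions of vectors, are understood componentwise.

Throughout, $R:\mathbb R^n\to[0,\infty]$ is proper, convex, and lower semicontinuous. Problem (3) then has a solution, and $u$ denotes any measurably chosen one. We put $e=u-z^*$. The unique solution of (2) for data $y$ is denoted by $\Pi y$. The optimality conditions are

$$\frac{y-\Pi y}{\tau}\in\partial R(\Pi y),\qquad -\lambda\in\partial R(u), \tag{4}$$

where $|\lambda_i|\le1$, and $\lambda_i=\operatorname{sign}(u_i-z_i)$ whenever $u_i\ne z_i$.

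We call $R$ *order preserving* if, for all $x,x'\in\mathbb R^n$, $q\in\partial R(x)$, $q'\in\partial R(x')$, and $\ell\ge0$,

$$\sum_{i:\;x_i-x_i'>\ell}(q_i-q_i')\ge0. \tag{5}$$

This is the complete accretivity of $\partial R$ in the sense of Bénilan and Crandall [1]. The property passes from $R$ to $x\mapsto R(-x)$. The following facts are standard, and we include their proofs.

**Lemma 2.1:** *(i) Let $\varphi_{ij},\varphi_i:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous. If*

$$R(x)=\sum_{i,j}\varphi_{ij}(x_i-x_j)+\sum_i\varphi_i(x_i) \tag{6}$$

*is proper, then it is order preserving.*

*(ii) If $R$ is order preserving and $y\le y'$, then $\Pi y\le\Pi y'$.*

*Proof:* (i) Let $S$ be the index set in (5). For $i\in S$ and $j\notin S$, we have $x_i>x_i'$ and $x_i-x_j>x_i'-x_j'$. Replace $(x,x')$ by $(x-t1_S,\,x'+t1_S)$ with a small $t>0$. In each term of (6), the two arguments either stay fixed or move towards each other by equal amounts. By convexity,

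$$R(x-t1_S)+R(x'+t1_S)\le R(x)+R(x').$$

The subgradient inequalities at $x$ and $x'$ now give (5).

(ii) Let $S=\{i:(\Pi y)_i>(\Pi y')_i\}$. By (4) and (5), $\sum_S(\Pi y-\Pi y')_i\le\sum_S(y-y')_i\le0$. Hence $S=\emptyset$. □

The form (6) includes Dirichlet and $p$-Dirichlet energies and anisotropic total variation on every weighted graph. It also includes Lipschitz constraints in any metric and monotonicity in any partial order. Higher-order regularizations and the usual discretization of isotropic total variation are not of this form.

### 2.2. Noise and Outliers

The set $O$ belongs to a fixed family $\mathcal O$ of subsets of $N$, with $\emptyset\in\mathcal O$. Both $O$ and the values of $z$ on $O$ may be chosen, possibly at random, after $z^*$ and $\eta$ have been seen.

For $a>0$ and $0<\mu\le1$, we say that the noise satisfies $Q(a,\mu)$ if, for all $i$ and both signs,

$$\mathbb P(\pm\eta_i>a\mid\eta_1,\dots,\eta_{i-1})\le\frac{1-\mu}{2}\quad\text{a.s.} \tag{7}$$

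This requires no moments, symmetry, density, or independence. For the $\ell^p$-estimates we need more.

**Assumption 2.1:** *The $\eta_i$ are independent, with densities bounded by $\kappa/(2\tau)$. For some $0<\delta\le\tau$, condition $Q(a,a/\tau)$ holds for all $a\in(0,\delta]$.*

The last condition holds if the medians are zero and the densities are at least $1/(2\tau)$ on $[-\delta,\delta]$. Necessarily $\kappa\ge1$. Gaussian and Cauchy noise are examples.

The $L^2$-fit will be tested on the following data. For $0\le\mu\le1$, let $\xi^\mu$ have independent components, equal to $\mu+1$ with probability $(1-\mu)/2$ and to $\mu-1$ otherwise. These components are centered and bounded by 2. Define the $L^2$-errors

$$d^{\pm}_{\mu,O}=\Pi\big(z^*\pm\tau(\xi^\mu+2\cdot1_O)\big)-z^*. \tag{8}$$

Any error bound for (2) under sub-Gaussian noise applies to $d^\pm_{\mu,\emptyset}$.

## 3. Comparison of the Two Formulations

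In this section $R$ is order preserving.

### 3.1. The Basic Inequality

The first lemma is deterministic.

**Lemma 3.1:** *Let $b\in\{0,1,2\}^n$, $\mu\in[0,1]$, and $\ell\ge0$. Put*

$$d=\Pi\big(z^*+\tau(2b-1+\mu)\big)-z^*,\qquad S=\{i:e_i-d_i>\ell\}.$$

*Then, for arbitrary data $z$,*

$$\sum_{i\in S}\Big(\mu-\frac{d_i}{\tau}\Big)\le2\,\big|\{i\in S:\ b_i=0,\ z_i-z_i^*>\ell+d_i\}\big|. \tag{9}$$

*Proof:* By (4), the vector $2b-1+\mu-d/\tau$ is a subgradient of $R$ at $z^*+d$, and $-\lambda$ is one at $u$. Thus (5) gives

$$\sum_{i\in S}\Big(\mu-\frac{d_i}\tau\Big)\le\sum_{i\in S}(1-\lambda_i-2b_i).$$

Each term on the right is at most 2, and it is nonpositive if $b_i\ge1$ or $u_i>z_i$. In the remaining case, $b_i=0$ and $z_i-z_i^*\ge e_i>\ell+d_i$. □

**Lemma 3.2:** *Assume $Q(a,\mu)$. On an enlarged probability space there is $b\in\{0,1\}^n$ such that $2b-1+\mu$ has the law of $\xi^\mu$, and $b_i=0$ implies $\eta_i\le a$. If the $\eta_i$ are independent, then so are the pairs $(\eta_i,b_i)$.*

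*Proof:* Put $p_0=(1-\mu)/2$ and $p_i=\mathbb P(\eta_i>a\mid\eta_1,\dots,\eta_{i-1})\le p_0$. Take independent uniform variables $U_i$ on $[0,1]$, independent of $\eta$. Set $b_i=1$ if $\eta_i>a$ or $U_i<(p_0-p_i)/(1-p_i)$, and $b_i=0$ otherwise. Given $(\eta_j,U_j)_{j<i}$, the probability of $b_i=1$ equals $p_0$. □

Below we identify $\xi^\mu$ with $2b-1+\mu$ and estimate $e$ from above. Estimates from below follow by applying the same argument to $R(-\,\cdot)$, $-z^*$, and $-z$, which replaces $d^+$ by $-d^-$.

### 3.2. Transfer of Error Bounds

**Theorem 3.1:** *Assume $Q(a,\mu)$ and let $\tau=a/\mu$. Then*

$$\mathbb P\big(\|u-z^*\|_\infty>3a\big)\le\sum_\pm\mathbb P\Big(\max_{O\in\mathcal O}\|d^\pm_{\mu,O}\|_\infty\ge a\Big). \tag{10}$$

*Proof:* Take $b$ from Lemma 3.2. Apply Lemma 3.1 to $b+1_O$ with $\ell=2a$, so that $d=d^+_{\mu,O}$. Suppose that $\|d\|_\infty<a$.

If $(b+1_O)_i=0$, then $z_i-z_i^*=\eta_i\le a<\ell+d_i$. Hence the right-hand side of (9) vanishes. Every term on the left is positive, because $d_i<a=\tau\mu$. Therefore $S=\emptyset$, and $e\le d+2a<3a$. □

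The next result does not require any uniform bound on the $L^2$-error.

**Theorem 3.2:** *Under Assumption 2.1, for every $a\in(0,\delta]$ and $\mu=a/\tau$,*

$$\mathbb E\,\big|\{i:|e_i|>3a\}\big|\le\frac{7\kappa}{a}\sum_\pm\mathbb E\max_{O\in\mathcal O}\sum_i\Big(|(d^\pm_{\mu,O})_i|-\frac a2\Big)_+. \tag{11}$$

*Proof:* Apply Lemma 3.1 to $b+1_O$ with $\ell=3a/2$. Write

$$d=d^+_{\mu,O},\qquad d^0=d^+_{\mu,\emptyset},\qquad r=(|d|-a/2)_+,\qquad r^0=(|d^0|-a/2)_+.$$

The left-hand side of (9) is at least $\tau^{-1}\big(a|S|/2-\sum_ir_i\big)$. By Lemma 2.1 (ii), $d\ge d^0$. Hence every index counted on the right-hand side of (9) satisfies

$$b_i=0\quad\text{and}\quad a-r_i^0<\eta_i\le a.$$

This condition no longer involves the outliers.

The vector $r^0$ is a function of $b$. Conditionally on $b$, each $\eta_i$ with $b_i=0$ has density at most $\kappa/\tau$, since $\mathbb P(b_i=0)\ge1/2$. The displayed event thus has conditional probability at most $\kappa r_i^0/\tau$. Taking expectations in (9), we obtain

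$$a\,\mathbb E|S|\le2\,\mathbb E\sum_ir_i+4\kappa\,\mathbb E\sum_ir_i^0.$$

If $e_i>3a$ and $i\notin S$, then $r_i>a$. There are at most $a^{-1}\sum_ir_i$ such indices. Since $3+4\kappa\le7\kappa$, the assertion follows. □

For moments we use the truncated error $\bar e=\min\{|e|,3\delta\}$. Some truncation is unavoidable, because $R=0$ gives $e=\eta$, which may have no moments.

**Corollary 3.1:** *Let Assumption 2.1 hold and $1\le p<\infty$. Let $\rho>0$ satisfy $\mathbb E\max_{O\in\mathcal O}\|d^\pm_{\mu,O}\|_p^p\le n\rho^p$ for both signs and all $\mu$. Then*

$$\frac1n\,\mathbb E\,\big|\{i:|e_i|>3a\}\big|\le7\kappa\Big(\frac{2\rho}{a}\Big)^p,\qquad0<a\le\delta, \tag{12}$$

*and*

$$\frac1n\,\mathbb E\sum_i\bar e_i^{\,q}\le(6\rho)^q\cdot
\begin{cases}1+7\kappa q/(p-q),&0<q<p,\\[2pt] 1+7\kappa p\log_+\dfrac{\delta}{2\rho},&q=p.\end{cases} \tag{13}$$

*If $R$ is quadratic, $\mathcal O=\{\emptyset\}$, $p>1$, and $g$ is a standard Gaussian vector, then*

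$$\mathbb E\|\bar e\|_p^p\le\frac{7\kappa\,6^p}{p-1}\;\mathbb E\big\|\Pi(z^*+\sqrt{2\pi}\,\tau g)-z^*\big\|_p^p. \tag{14}$$

*Proof:* Inequality (12) follows from (11) and $(x-t)_+\le x^pt^{1-p}$ for $x\ge0$, $t>0$. Next,

$$\mathbb E\sum_i\bar e_i^{\,q}=3^q\int_0^\delta qa^{q-1}\,\mathbb E\big|\{i:|e_i|>3a\}\big|\,da.$$

Bounding the count by $n$ for $a\le2\rho$, and by (12) otherwise, gives (13).

If $R$ is quadratic, then $\Pi$ is affine, so the sum over $i$ in (11) is a convex function of $\xi^\mu$. A centered variable in $[-2,2]$ is dominated in the convex order by

$$2\operatorname{sign}g_i=\mathbb E\big[\sqrt{2\pi}\,g_i\mid\operatorname{sign}g_i\big],$$

and hence by $\sqrt{2\pi}\,g_i$. We may therefore replace $\pm\xi^\mu$ by $\sqrt{2\pi}\,g$ in (11), one component at a time. Now (14) follows from

$$\int_0^\infty pa^{p-2}(x-a/2)_+\,da=\frac{2^{p-1}x^p}{p-1}.\qquad\square$$

**Remark 3.1:** For Gaussian noise of variance $\sigma^2$, one can take $\delta=\sigma$, $\tau=1.5\sigma$, and $\kappa=1.2$. A centered Gaussian variable $X$ satisfies $\mathbb E|x+cX|^p\le c^p\,\mathbb E|x+X|^p$ for $c\ge1$. So (14) gives

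$$\mathbb E\|\bar e\|_p^p\le C_p\,\mathbb E\|\Pi z-z^*\|_p^p,$$

with both methods applied to the same data. Thus, up to truncation, the loss of efficiency seen in [15] is bounded uniformly over all images, graphs, and parameters. We do not know whether the logarithm in (13) can be removed for general $R$.

### 3.3. Resistance to Outliers

We now let $O$ be arbitrary and use only the outlier-free $L^2$-error.

**Theorem 3.3:** *Assume $Q(a,\mu)$, and let $\tau>0$ and $0\le\varepsilon<\tau\mu$. With probability at least $1-\sum_\pm\mathbb P(\|d^\pm_{\mu,\emptyset}\|_\infty>\varepsilon)$, the following holds for every choice of the outliers. There is a set $W$ with*

$$\{i:|e_i|>a+2\varepsilon\}\subset W\subset\{i:|e_i|>a\}$$

*such that*

$$|W\cap O|\ge\frac12\Big(\mu-\frac\varepsilon\tau\Big)|W|. \tag{15}$$

*Proof:* Apply Lemma 3.1 to $b$ itself with $\ell=a+\varepsilon$, and suppose that $\|d\|_\infty\le\varepsilon$. Then $\{e>a+2\varepsilon\}\subset S\subset\{e>a\}$. If $i\notin O$ and $b_i=0$, then $z_i-z_i^*\le a\le\ell+d_i$. Therefore (9) gives

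$$(\mu-\varepsilon/\tau)|S|\le2|S\cap O|.$$

Let $W$ be the union of $S$ and the corresponding set for $-e$. These two sets are disjoint. □

If $\varepsilon/\tau$ is small and $a$ is large compared with the noise, the factor in (15) is close to $1/2$. Nearly half of the grossly wrong region then consists of outliers, and $k$ outliers can spoil only about $2k$ pixels. The factor $\mu/2$ is sharp already for the sample median, which is (3) with $R$ the indicator function of the constant images.

For constraints, (15) leads to optimality among all methods. Let $R$ be the indicator function of

$$\mathcal C=\{x:\ x_i-x_j\le c_{ij}\ \text{for all } i,j\},\qquad c_{ij}\in(-\infty,\infty], \tag{16}$$

and let $z^*\in\mathcal C$. Let the $\eta_i$ be i.i.d. with an even density that is nonincreasing on $(0,\infty)$, and put $m(x)=\mathbb P(|\eta_1|\le x)$. For a nonempty $T\subset N$ and an integer $k\ge0$, define

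$$B(z^*,T,k)=\frac12\sup\Big\{\max_{i\in T}|y_i-z_i^*|:\ y\in\mathcal C,\ \sum_im\big(|y_i-z_i^*|/2\big)\le2k\Big\}. \tag{17}$$

This is a modulus of continuity of the kind used in [5], [7], localized at $z^*$ as in [2]. Part (i) below is the standard two-point argument. Part (ii) shows that (3) nearly attains this limit, without using $k$, $T$, or the noise distribution.

**Theorem 3.4:** *In this setting, let $B=B(z^*,T,k)$.*

*(i) For every $B'<B$ there is $y\in\mathcal C$ with the following property. For any method and for at least one of the images $z^*$ and $y$, at most $k$ outliers can be placed so that the maximum error on $T$ exceeds $B'$ with probability at least $1/4$.*

*(ii) Let $\tau,\varepsilon>0$, and suppose that $\sum_\pm\mathbb P(\|d^\pm_{\mu,\emptyset}\|_\infty>\varepsilon)\le\omega$ for all $\mu$. Let $0<\theta<1$ and $a_0>0$ satisfy $m(a_0)\ge\varepsilon/(\theta\tau)$. If $|O|\le(1-\theta)k$, then, with probability at least $1-\omega$,*

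$$\max_{i\in T}|u_i-z_i^*|\le3B+a_0+2\varepsilon. \tag{18}$$

*Proof:* (i) Choose $y$ admissible in (17) with $\max_T|y-z^*|>2B'$. The total variation distance between the laws of $z_i^*+\eta_i$ and $y_i+\eta_i$ is $m(|y_i-z_i^*|/2)$. Couple these laws maximally, independently for each $i$.

The number of pixels at which the two samples differ is a sum of independent Bernoulli variables with mean at most $2k$. If such a sum has an integer mean, then this mean is a median [14]. After adding further Bernoulli variables if necessary, we see that the samples differ in at most $2k$ pixels with probability at least $1/2$. In that event, each can be changed into one common vector by altering at most $k$ pixels. The output for this vector is farther than $B'$ on $T$ from $z^*$ or from $y$.

(ii) We may assume $B<\infty$. Put $a=B+a_0$ and $\mu=m(a)$. Then $Q(a,\mu)$ holds and $\mu-\varepsilon/\tau\ge(1-\theta)\mu$. By Theorem 3.3, with probability at least $1-\omega$,

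$$\big|\{i:|e_i|>a+2\varepsilon\}\big|\le\frac{2k}{m(a)}.$$

Define

$$\psi(x)=\operatorname{sign}(x)\min\{(|x|-a-2\varepsilon)_+,\,2a\},\qquad y=z^*+\psi(e).$$

Since $\psi$ is nondecreasing and 1-Lipschitz, $y_i-y_j$ lies between $z_i^*-z_j^*$ and $u_i-u_j$. Hence $y\in\mathcal C$. Moreover, $y$ differs from $z^*$ by at most $2a$, and on at most $2k/m(a)$ pixels. So $y$ is admissible in (17).

It follows that $|\psi(e_i)|\le2B<2a$ for $i\in T$. By the definition of $\psi$, this gives $|e_i|\le a+2\varepsilon+2B$. □

## 4. Examples

### 4.1. Smooth Images

Consider the discretization of [15] on the unit square, with $n=n_1^2$ interior nodes and $h=1/(n_1+1)$. After division by $h^2$, it is (3) with

$$R(x)=\frac\beta2\,x^TAx,$$

where $A$ is the five-point approximation of $-\Delta$ with zero boundary values. This $R$ has the form (6). With $\alpha=\beta\tau$, the map $\Pi$ is the matrix $G=(I+\alpha A)^{-1}$, which is nonnegative with row sums at most one.

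**Corollary 4.1:** *Let $n\ge2$ and*

$$a=\alpha\|Az^*\|_\infty+3\tau h\sqrt{\frac{\log n}{\alpha}}+2\tau\max_{O\in\mathcal O}\|G1_O\|_\infty. \tag{19}$$

*If $a\le\tau$ and $Q(a,a/\tau)$ holds, then $\|u-z^*\|_\infty\le3a$ with probability at least $1-4n^{-3}$.*

*Proof:* We have $d^\pm_{\mu,O}=-\alpha GAz^*\pm\tau G\xi^\mu\pm2\tau G1_O$. The normalized sine eigenvectors of $A$ have entries bounded by $2h$. The eigenvalue with index $(j,l)$ is at least $4(j^2+l^2)$. Hence each row of $G$ has squared Euclidean norm at most

$$4h^2\sum_{j,l\ge1}\big(1+4\alpha(j^2+l^2)\big)^{-2}\le\frac{\pi h^2}{4\alpha}\le\frac{h^2}{\alpha}.$$

By Hoeffding's inequality, $\|G\xi^\mu\|_\infty<3h\sqrt{\log n/\alpha}$ with probability at least $1-2n^{-3}$. Apply Theorem 3.1. □

Let Assumption 2.1 hold, and let $z^*$ be sampled from a $C^2$-function vanishing on the boundary. Without outliers, $\alpha\asymp(\log n/n)^{1/3}$ gives the error $O((\log n/n)^{1/3})$. This is the minimax rate even for Gaussian noise [19]. The same rate persists in each of the following cases.

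*Arbitrary positions.* The eigenvector expansion gives $G_{ij}\le Ch^2\alpha^{-1}\log n$. Hence any $(n/\log n)^{1/3}$ pixels may be outliers.

*Lines.* The set $O$ may be a union of entire rows at mutual distance at least $\sqrt\alpha$. This allows about $n^{2/3}(\log n)^{-1/6}$ pixels. To see it, let $g_1$ be the corresponding one-dimensional resolvent kernel on $\mathbb Z$. It decreases in $|j|$, sums to one, and satisfies

$$g_1(0)=(1+4\alpha/h^2)^{-1/2}\le\frac h{2\sqrt\alpha}.$$

By the maximum principle, $G1_O$ is at most the sum of the translates of $g_1$ centered at the corrupted rows. This sum is at most $2g_1(0)+h/\sqrt\alpha\le2h/\sqrt\alpha$.

**Remark 4.1:** The last term of (19) has the correct order whenever it dominates and is below $\delta$. Under Assumption 2.1, fix $O$ and $t\le\delta$, put $z=z^*+\delta$ on $O$, and suppose that $\|e\|_\infty<t$. From $u=G(u-\tau\lambda)$ we get

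$$-\tau G\lambda\le2t+\alpha\|Az^*\|_\infty.$$

Here $-\lambda_i=1$ on $O$. Elsewhere, $-\lambda_i\ge\operatorname{sign}(\eta_i-t)$, and the latter has mean at least $-\kappa t/\tau$. So, outside an event of probability $2n^{-3}$, the bound $\|e\|_\infty<t$ implies

$$\tau\|G1_O\|_\infty\le(2+\kappa)t+\alpha\|Az^*\|_\infty+3\tau h\sqrt{\log n/\alpha}.$$

Thus the potential $G1_O$ decides which patterns of outliers are harmless.

### 4.2. Total Variation and Lipschitz Constraints

Let $D$ be the matrix of differences along the edges of the $n_1\times n_1$ grid, and put $\mathcal C_L=\{x:\|Dx\|_\infty\le L/n_1\}$ for $L>0$.

Hütter and Rigollet [13] proved that the columns of the pseudoinverse $D^+$ have Euclidean norm $O(\sqrt{\log n})$. Let $\xi=\pm\xi^\mu$, let $\bar\xi$ be its average, and put $F=(D^+)^T\xi$. By Hoeffding's inequality there is an absolute constant $C_0$ such that, with $\gamma=C_0\log n$,

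$$\xi=\bar\xi+D^TF,\qquad\|F\|_\infty\le\gamma,\qquad|\bar\xi|\le\gamma/n_1 \tag{20}$$

holds with probability at least $1-n^{-3}$.

**Corollary 4.2:** *Let the $\eta_i$ be i.i.d. with a bounded even density that is nonincreasing on $(0,\infty)$, and let $m(\delta)=1/2$. The following hold for large $n$, with constants depending only on this density and on $L$.*

*(i) For $R(x)=\gamma\|Dx\|_1$, any $z^*$, and at most $k$ outliers,*

$$\frac1n\,\mathbb E\|\bar e\|_2^2\le C\,\frac{\log n}{n}\big(\|Dz^*\|_1\log n+k+1\big).$$

*(ii) For the same $R$, $z^*\in\mathcal C_L$, and no outliers, $\|e\|_\infty\le Cn^{-1/4}\log n$ with probability at least $1-2n^{-3}$.*

*(iii) For $R$ the indicator function of $\mathcal C_L$, $z^*\in\mathcal C_L$, and at most $k\le cn$ outliers,*

$$\|e\|_\infty\le C\big(n^{-1/4}\log n+(k/n)^{1/3}\big)$$

*with probability at least $1-2n^{-3}$.*

*Proof:* Since $m$ is concave, Assumption 2.1 holds with $\tau=2\delta$. Let $v=\Pi(z^*+\tau\xi)$ and $d=v-z^*$, and assume (20).

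(i) By (4), $d-\tau\bar\xi=\tau D^T(F-\gamma s)$, where $|s_\iota|\le1$ and $s_\iota(Dv)_\iota=|(Dv)_\iota|$ on each edge $\iota$. As $(F-\gamma s)_\iota(Dv)_\iota\le0$, we have

$$(F-\gamma s)_\iota(Dd)_\iota\le2\gamma|(Dz^*)_\iota|. \tag{21}$$

Summation gives $\|d\|_2^2\le\tau^2n\bar\xi^2+2\tau\gamma\|Dz^*\|_1$, and $\mathbb E\,n\bar\xi^2\le1$. If (20) fails, we still have $\|d\|_\infty\le\tau(2+4\gamma)$. Since $\Pi$ is nonexpansive, the outliers in (8) change $d$ by at most $2\tau\sqrt k$ in the Euclidean norm. Now apply (13) with $p=q=2$.

For (ii) and (iii), we first bound $\|d\|_\infty$. For $x>0$ put

$$\phi=(d-x)_+,\qquad\Phi(x)=\sum_i\phi_i,\qquad V(x)=|\{i:d_i>x\}|.$$

Then $(D\phi)_\iota=\vartheta_\iota(Dd)_\iota$ with $\vartheta_\iota\in[0,1]$, where $\vartheta_\iota=0$ on all but at most $4V(x)$ edges. We claim that, in both cases,

$$(x-\tau\bar\xi)\,\Phi(x)\le\langle d-\tau\bar\xi,\phi\rangle\le\frac{8\tau\gamma L}{n_1}V(x). \tag{22}$$

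In case (ii), this follows from (21). In case (iii), $v-\phi\in\mathcal C_L$, so the projection inequality gives $\langle d,\phi\rangle\le\tau\langle\xi,\phi\rangle$. Then (22) follows from (20) and $\|Dd\|_\infty\le2L/n_1$.

Put $t^2=16\tau\gamma L/n_1$. For large $n$ we have $\tau|\bar\xi|\le t/2$. Since $\Phi'=-V$ a.e., (22) gives $x\Phi\le-t^2\Phi'$ for a.e. $x\ge t$, and also $\Phi(t)\le tn$. Hence

$$\Phi(x)\le tn\exp\Big(-\frac{x^2-t^2}{2t^2}\Big),\qquad x\ge t.$$

At $x=t(1+\sqrt{2\log n})$ we get $\Phi(x)\le t$, so $\max_id_i\le x+t$. The same argument applies to $-d$. Therefore $\|d\|_\infty\le\varepsilon:=Cn^{-1/4}\log n$. Theorem 3.1 with $a=2\varepsilon$ and $\mu=a/\tau$ proves (ii).

For (iii), use Theorem 3.4 (ii) with $T=N$, $\theta=1/2$, $a_0=2\varepsilon$, and $2k$ in place of $k$. Suppose that $y\in\mathcal C_L$ and $\|y-z^*\|_\infty=2w$. Then $|y-z^*|\ge w$ on at least $c_1n\min\{w,1\}^2$ pixels. So admissibility in (17) implies $c_2n\min\{w,1\}^3\le4k$. For $k\le cn$ with $c$ small, this gives $B(z^*,N,2k)\le C(k/n)^{1/3}$. □

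The weight $\gamma$ in (i) and (ii) depends on neither the image nor the noise. Part (i) recovers, in a truncated loss, the order obtained in [16] for a constrained fit. It does so without a prior bound on the total variation, and it allows outliers.

In (iii), the first term is minimax up to a logarithm for Gaussian noise [19]. The second is minimax up to a constant: take $z^*=0$ and a cone $y$ of height $c(k/n)^{1/3}$ in (17). Rates of this type were obtained in [21] by a suitably tuned kernel method with Huber's loss. Here no tuning to $k$ or to the noise is needed.

### 4.3. Convexity Alone Is Not Sufficient

The last example adapts Huber's observation [12] that the biases of many robust estimates can accumulate.

**Example 4.1:** For $r\ge2$, take $M=r^3$ blocks of $2r-1$ pixels each, and one further pixel with index $0$. Let $R$ be the indicator function of the subspace of images that equal a constant $w_j$ on block $j$ and equal $M^{-1/2}\sum_jw_j$ at pixel $0$. Let $z^*=0$ and $\mathcal O=\{\emptyset\}$, and let the variables $\eta_i+\log2$ be independent and standard exponential. Assumption 2.1 holds with $\delta=1$, $\tau=2$, and $\kappa=4$.

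Every $x$ in the subspace satisfies $x_i^2\le\|x\|_2^2/(2r-1)$ for all $i$. The rows of the projection $\Pi$ therefore have squared norm at most $1/(2r-1)$. By Hoeffding's inequality, $\|d^\pm_{\mu,\emptyset}\|_\infty=O(\sqrt{\log r/r})$ with probability tending to one, uniformly in $\mu$.

In (3), the fitting term of a block has slope at least one in absolute value away from the block median. Pixel $0$ contributes a slope of at most $M^{-1/2}<1$. Hence each $w_j$ is the median of its block. This median has variance $\sum_{l=r}^{2r-1}l^{-2}\le1/r$ and mean

$$\sum_{l=r}^{2r-1}\frac1l-\log2\ge\frac1{4r}.$$

Consequently $u_0$ has mean at least $\sqrt r/4$ and variance at most $1/r$.

In probability, the maximum error of the $L^2$-fit thus tends to zero, while that of the $L^1$-fit tends to infinity. For general convex $R$, Theorem 3.1 fails with any constant in place of 3.
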